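# Audited Metropolis Adjustment: The Price of Exactness in Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient MCMC is cheap but biased. The AMAGOLD algorithm of Zhang, Cooper and De Sa removes the bias with occasional Metropolis-Hastings corrections, each of which evaluates the energy exactly. We determine how rare exact evaluations can be, and what their rarity costs. Consider smooth log-concave targets in dimension $d$ with Poincaré constant $1/m$ and condition number $\kappa$, and stochastic gradients with covariance at most $(V^2/d)I$. For every $q\in(0,1]$ we construct an exactly reversible chain that uses, per effective sample, $q$ exact evaluations and $O(\kappa d+V^2/(mq))$ stochastic gradients in expectation. Its acceptance test usually never evaluates the energy, and rare audits cancel the resulting bias exactly. For $q$ below a universal constant, we prove that every exact chain needs $\Omega(\kappa d/\log(\kappa d)+V^2/(mq))$ stochastic gradients. This settles the trade-off in all parameters at once, up to one logarithm in the first term. For a dataset of $n$ points, with $n$ large, the optimal cost of an exact effective sample is $\Theta(\sqrt{nV^2/m})$ data accesses.

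## 1 Introduction

Markov chain Monte Carlo (MCMC) samples from a distribution $\pi\propto e^{-U}$ by simulating a chain that leaves $\pi$ invariant. When the energy $U$ is a sum over a large dataset, evaluating it dominates the cost. Stochastic gradient MCMC avoids this by using only noisy gradients (Welling and Teh, 2011; Chen et al., 2014), and in exchange converges to the wrong distribution.

Zhang, Cooper and De Sa (2020a) proposed a compromise. Their algorithm, AMAGOLD, runs $T$ stochastic gradient steps and then applies a single Metropolis-Hastings (M-H) correction to the whole trajectory. The chain is exact, and one evaluation of $U$ is shared among $T$ steps. Assuming only a covariance bound on the gradient noise, they compare its spectral gap with that of a full-batch chain.

This leaves open how far the cost of exactness can be amortized. AMAGOLD evaluates $U$ every time it moves. So, however large $T$ is, it pays for a constant number of full passes per effective sample. It is not clear whether exactness requires this, or how many stochastic gradients it takes to replace a full pass.

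In this paper we answer both questions. The main tool is an acceptance test that is *audited*. With probability $1-q$ it decides from stochastic gradients alone, and is slightly biased. With probability $q$ it evaluates $U$, and then decides with exactly the opposite bias, magnified to compensate for all the unaudited decisions. This is possible even though the bias depends on the unknown noise distribution.

| Algorithm | Exact? | Exact evaluations | Stochastic gradients |
|---|---|---|---|
| Chen et al. (2026) | No, error $\delta$ | $0$ | $\tilde O(\kappa\sqrt d\,(1+V^2/(m\delta)))$ |
| AMAGOLD | Yes | $\Omega(1)$ | relative bound only |
| Audited AMAGOLD | Yes | any $q\in(0,1]$ | $O(\kappa d+V^2/(mq))$ |
| Every exact chain | Yes | $q\le2^{-13}$ | $\Omega(\kappa d/\log(\kappa d)+V^2/(mq))$ |

*Table 1: Expected cost per effective sample (per approximate sample in the first row).*

Our contributions are the following.

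- We give an exact acceptance test for finite-variance stochastic gradients that evaluates the energy with any prescribed probability $q>0$. It needs no convexity.
- We prove that a variant of AMAGOLD has a spectral gap bounded below by a universal constant on smooth log-concave targets. Its trajectories have $O(\kappa d+V^2/m)$ steps, with no logarithmic factors.
- We prove that the combination is optimal among all exact chains, reversible or not. The term $V^2/(mq)$ is tight up to a constant, and the term $\kappa d$ up to a logarithm.
- We show that unlimited memory improves the term $V^2/(mq)$ by at most a factor $O(\log^2(1/q))$ over exponentially many samples. We also obtain the optimal square-root law for finite sums.

## 2 Related Work

**Exact subsampling.** Besides AMAGOLD, deferred corrections for stochastic gradient dynamics were studied by Garriga-Alonso and Fortuin (2021). These methods, like delayed acceptance (Christen and Fox, 2005), evaluate the target at every accepted move. Other exact methods avoid full passes by assuming known bounds on the individual terms of $U$ (Maclaurin and Adams, 2014; Bierkens et al., 2019; Cornish et al., 2019; Zhang et al., 2020b). A covariance bound on a general oracle provides no such bounds. Zhang et al. (2020b) prove a batch-size lower bound for a class of minibatch M-H tests, and Johndrow et al. (2020) prove limits on subsampling in statistical models. Neither treats the trade-off between two oracles.

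**Approximate sampling.** Korattikara et al. (2014) and Seita et al. (2016) give inexact minibatch tests, the latter using the rule of Barker (1965). Chen et al. (2026) estimate energy differences by clipped line integrals of stochastic gradients, as we do. They show that under a variance bound, total variation error $\delta$ costs order $1/\delta$ queries. Ou and Wang (2026) find the joint dependence on $\kappa$, noise and $\delta$ in fixed dimension. In our bound $q$ takes the place of $\delta$, but the bias is zero and the constants do not depend on $d$.

Both of these papers prove lower bounds by hiding a perturbation in rare oracle replies, and we use the same device. Jacob and Thiery (2015) use a related argument for nonnegative unbiased estimators. Our addition is that exactness lets the perturbation be chosen *after* seeing the output of the chain. This gives the sharp dependence on $d$ and $\kappa$.

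**Tools.** Gonçalves et al. (2017) implement Barker's rule with Bernoulli factories. Our factory follows the envelope method of Nacu and Peres (2005), in the reverse-martingale form of Łatuszyński et al. (2011), with envelopes designed to exploit a variance bound. Our spectral gap proof uses a test function from hypocoercivity theory (Dolbeault et al., 2015). Accelerated rates for idealized second-order dynamics are due to Cao et al. (2023) and Lu and Wang (2022); see also Eberle and Lörler (2024) and Mitra et al. (2026). Bou-Rabee (2026) studies Metropolis-adjusted randomized Hamiltonian Monte Carlo with exact gradients. We work directly with the discrete, noisy, adjusted chain.

## 3 Preliminaries

Fix $d\ge1$ and known parameters $m,L,V>0$ with $\kappa=L/m\ge2$ and $V^2\ge m$. The letters $c,C$ and all asymptotic notation refer to positive universal constants.

**Energies.** Let $\mathcal U$ be the class of $U\in C^2(\mathbb R^d)$ such that $0\preceq\nabla^2U\preceq LI$ and $\pi\propto e^{-U}$ is a probability measure with
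$$
\operatorname{Var}_\pi f\le \tfrac1m\mathbf E_\pi|\nabla f|^2\ \text{ for all } f,\qquad U(0)-\min U\le d,\qquad \mathbf E_\pi|\theta|^2\le 6d/m .
$$
This class contains every $m$-strongly convex, $L$-smooth $C^2$ energy with $U(0)-\min U\le d$. The last two conditions say that the origin is a reasonable starting point. Some such condition is necessary, as we show in Appendix C.

**Oracles.** An *exact call* at $\theta$ returns $U(\theta)$. A *stochastic call* returns $g(\theta,\zeta)$, where $g$ is measurable and $\zeta$ is a fresh random seed. As in Zhang et al. (2020a), we assume only that
$$
\mathbf E\,g(\theta,\zeta)=\nabla U(\theta),\qquad \operatorname{Cov}g(\theta,\zeta)\preceq\frac{V^2}{d}I. \tag{1}
$$
An *instance* is a pair $(U,g)$ with $U\in\mathcal U$ that satisfies (1).

**Chains and their cost.** A *chain* is a measurable randomized procedure that maps a state $\theta$ to a state $\theta'$ after almost surely finitely many adaptive calls. It is *exact* if $\pi$ is stationary on every instance. With $\theta\sim\pi$, its Dirichlet form and spectral gap are
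$$
\mathcal E(f)=\tfrac12\mathbf E\big(f(\theta')-f(\theta)\big)^2,\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.
$$
Let $N$ and $Q$ be the expected numbers of stochastic and exact calls in one step from stationarity. We count $1/\gamma$ steps as one *effective sample*, which therefore costs $N/\gamma$ stochastic and $Q/\gamma$ exact calls. Only oracle calls are charged.

Let $N^\star(q)$ be the infimum of the worst-case value of $N/\gamma$, over exact chains that have $\gamma>0$ and $Q/\gamma\le q$ on every instance.

**Theorem 1.** *For all $0<q\le2^{-13}$,*
$$
c\left(\frac{\kappa d}{\log(\kappa d)}+\frac{V^2}{mq}\right)\le N^\star(q)\le C\left(\kappa d+\frac{V^2}{mq}\right).
$$
*The upper bound holds for all $q\in(0,1]$.*

This follows from Theorems 3 and 4 below. In particular, if also $q\le V^2/(Ld)$, the product of the two optimal costs is $\Theta(V^2/m)$.

## 4 Audited Metropolis Adjustment

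Suppose a move from $\theta$ to $\theta^*$ has M-H ratio $e^{-\Delta}$, where
$$
\Delta=U(\theta^*)-U(\theta)-\rho
$$
and $\rho$ is known. In AMAGOLD, $\rho$ is the energy accumulator. We will accept with half of Barker's probability,
$$
\alpha(\Delta)=\frac1{2(1+e^{\Delta})}.
$$
Since $\alpha(\Delta)=e^{-\Delta}\alpha(-\Delta)$, this preserves detailed balance. Since $\alpha(\Delta)\ge\frac14\min(1,e^{-\Delta})$, it keeps at least a quarter of the spectral gap.

We first build a cheap estimate of $\alpha(\Delta)$. Put
$$
D=|\theta^*-\theta|,\qquad H=\big(\sqrt{2Ld}+L|\theta|+L|\theta^*|\big)D,\qquad v=1+\frac{V^2D^2}d,
$$
and let $B=\lceil 8H+C_0v/q\rceil$ for a large universal constant $C_0$. Draw $u_j$ uniformly from $[\frac{j-1}B,\frac jB]$, independently for $j=1,\dots,B$, and set
$$
\hat p=\alpha(\hat\Delta),\qquad \hat\Delta=\frac1B\sum_{j=1}^B\operatorname{clip}\big\langle g(\theta+u_j(\theta^*-\theta),\zeta_j),\,\theta^*-\theta\big\rangle-\rho, \tag{2}
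$$
where clip is the projection onto $[-B/4,B/4]$.

We will see that $\hat p$ has relative bias at most $q/2$, so an event of probability $q$ has room to cancel it. The difficulty is that an exact call reveals $\alpha(\Delta)$ but not $\mathbf E\hat p$. The next lemma lets us cancel the bias without computing it.

**Lemma 1.** *Let $K\ge1$, and let $Z_1,Z_2,\dots$ be i.i.d. with $|Z_i|\le K$, $\mathbf EZ_i^2\le K$ and $\mathbf EZ_i\in[\frac14,\frac34]$. There is a procedure, depending only on $K$, that reads $O(K)$ of the $Z_i$ in expectation and outputs a bit with mean exactly $\mathbf EZ_1$.*

> **Algorithm 1: Audited test**
>
> **given:** $\theta,\theta^*,\rho$, audit probability $q$
>
> 1. With probability $1-q$: draw $\hat p$ from (2), accept with probability $\hat p$, and otherwise reject.
> 2. With the remaining probability $q$, **audit**:
>    - Evaluate $U(\theta)$ and $U(\theta^*)$, and compute $\alpha=\alpha(\Delta)$.
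>    - With probability $1-2\alpha$, reject.
>    - Otherwise run Lemma 1 with $K=1/(q\alpha)$ on independent copies of $Z=\dfrac{\alpha-(1-q)\hat p}{2q\alpha}$. Accept if and only if it outputs 1.

**Theorem 2.** *For all $\theta,\theta^*,\rho$ and $q\in(0,1]$, Algorithm 1 accepts with probability exactly $\alpha(\Delta)$. In expectation it makes $2q$ exact calls and $O(H+v/q)$ stochastic calls.*

The proofs are in Appendix A. They use only (1), the Lipschitz continuity of $\nabla U$, and the bound $|\nabla U(0)|\le\sqrt{2Ld}$, which can be replaced in $H$ by any known bound. The test therefore applies to reversible AMAGOLD on nonconvex smooth targets as well.

## 5 Audited AMAGOLD

The audited test costs about $V^2D^2/(dq)$ gradients for a move of length $D$. To attain Theorem 1, we need a proposal that yields an effective sample in $O(1)$ tested moves of length $O(\sqrt{d/m})$. Amortizing one test over a whole second-order trajectory achieves this.

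For universal constants $C_1,C_2,c_1$ fixed in Appendix B, set
$$
T=\lceil C_1(\kappa d+V^2/m)\rceil,\qquad \epsilon=\frac8{T\sqrt m},\qquad h=\frac{c_1}{\sqrt{Ld}}.
$$

> **Algorithm 2: Audited AMAGOLD (one step)**
>
> **given:** state $\theta$, audit probability $q$
>
> 1. Choose one of the following moves uniformly at random.
>    - **(a) Trajectory.** Draw $r_0\sim\mathcal N(0,I)$ and $k$ uniform on $\{1,\dots,T\}$. From $\theta_0=\theta$, for $j=0,\dots,k-1$, set
>    $$y_j=\theta_j+\tfrac\epsilon2r_j,\qquad r_{j+1}=r_j-\epsilon g(y_j,\zeta_j),\qquad\theta_{j+1}=y_j+\tfrac\epsilon2r_{j+1}.$$
>    Let $\theta^*=\theta_k$ and $\rho=\frac12(|r_0|^2-|r_k|^2)$. If $|\theta^*-\theta|>C_2\sqrt{d/m}$, *discard* the move and return $\theta$.
>    - **(b) Random walk.** Let $\theta^*=\theta+hz$ with $z\sim\mathcal N(0,I)$, and $\rho=0$.
>    - **(c) Dilation.** Let $\theta^*=2^s\theta$ with $s$ uniform on $\{-1,1\}$, and $\rho=sd\log2$.
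> 2. Return $\theta^*$ if Algorithm 1 accepts $(\theta,\theta^*,\rho)$, and $\theta$ otherwise.

**Connection to previous methods.** Move (a) is the AMAGOLD proposal with zero friction, resampled momentum and a random number of steps. It uses one stochastic gradient per step. Move (c) returns the chain from the far tails, where a fixed step size is inaccurate. Move (b) controls rapidly oscillating test functions.

### 5.1 Convergence Rate Analysis

**Theorem 3.** *There is a universal $\gamma_0>0$ such that, on every instance and for every $q\in(0,1]$, Algorithm 2 is reversible with respect to $\pi$ and has spectral gap at least $\gamma_0$. From a state $\theta$, one step makes in expectation at most $2q$ exact calls and*
$$
O\Big(\big(1+m|\theta|^2/d\big)\big(\kappa d+V^2/(mq)\big)\Big)
$$
*stochastic calls.*

Averaging over $\pi$ and using audit probability $\gamma_0q/2$ gives the upper bound of Theorem 1. The chain holds with probability at least $1/2$, so its spectrum is nonnegative. Its $\chi^2$-divergence from $\pi$ therefore contracts by a factor $(1-\gamma_0)^2$ at each step.

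The transition kernel does not depend on $q$, so auditing less often does not slow convergence. The noise enters the cost additively, and is not multiplied by $\kappa$ or $d$.

The proof (Appendix B) does not compare noisy trajectories with exact ones, which can separate quickly. It shows that a function with small Dirichlet form is almost invariant under the *averaged* leapfrog step, in which the noise cancels to first order. Testing against the solution of a Poisson equation then rules out such functions.

## 6 Lower Bounds

The lower bound already holds on a Gaussian target with noiseless gradients. The cost arises because the chain must remain exact on other instances that it cannot cheaply exclude.

**Theorem 4.** *Consider an exact chain, and the instance $U(\theta)=m|\theta|^2/2$, $g=\nabla U$. If on this instance $\gamma>0$ and $Q/\gamma\le q$, where $0<q\le2^{-13}$, then*
$$
\frac N\gamma\ge2^{-12}\frac{V^2}{mq}\qquad\text{and}\qquad\frac N\gamma\ge c\,\frac{\kappa d}{\log(\kappa d)}.
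$$
*This holds even if one exact call reveals the entire function $U$.*

Letting $q\to0$ shows that an exact chain with a positive gap and no exact calls has infinite expected cost. Any block of steps of a chain is itself a chain, so the theorem also covers non-reversible chains that decorrelate only over several steps.

The noise used in the proof (Appendix C) has rank one. Hence, if the covariance bound in (1) is replaced by $\operatorname{tr}\operatorname{Cov}g\le\sigma^2$, both sides of Theorem 1 hold with $V^2=d\sigma^2$.

### 6.1 Algorithms with Memory

An algorithm could store momenta, control variates or a learned surrogate for $U$. In high dimension this changes the noise term very little.

**Theorem 5.** *Let $0<q\le c$ and $1/q\le M\le e^{cd}$. Consider an algorithm with unlimited memory that is given $X_0\sim\pi$ and outputs $X_1,\dots,X_M$. Suppose that on every instance each $X_i$ has law $\pi$, that*
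$$
\operatorname{Cov}(f(X_i),f(X_j))\le2^{-|i-j|}\operatorname{Var}_\pi f\qquad\text{for all } f\in L^2(\pi)\text{ and }i,j\ge1,
$$
*and that the expected number of exact calls is at most $qM$. Then on some instance the expected number of stochastic calls is at least*
$$
c\,M\,\frac{V^2}{mq\log^2(1/q)}.
$$
*This holds even if exact calls also return gradients and Hessians.*

The covariance hypothesis is satisfied by independent samples, and by Algorithm 2 thinned by a constant factor. The proof is in Appendix D.

### 6.2 Finite Sums

Let $U=\frac1n\sum_{i=1}^nU_i\in\mathcal U$, and suppose that $g=\nabla U_i$ with $i$ uniform satisfies (1). One *data access* returns $U_i(\theta)$ and $\nabla U_i(\theta)$ for a chosen $i$ and $\theta$.

**Corollary 1.** *On this class, every exact chain needs $\Omega(\min(n,\sqrt{nV^2/m}))$ data accesses per effective sample in the worst case. If $V^2/m\le n$, then Algorithm 2 uses $O(\kappa d+\sqrt{nV^2/m})$.*

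For the upper bound, an exact call costs $n$ accesses, and we take $q=\sqrt{V^2/(mn)}$ in Theorem 3. The lower bound is proved in Appendix C. Thus, for $n\gg\kappa d$, an exact chain can beat one full pass per effective sample precisely when $V^2/m\ll n$.

## 7 Conclusion

Exact stochastic gradient MCMC does not need a full pass per effective sample. Exact evaluations can be arbitrarily rare, at a price in stochastic gradients that is inversely proportional to their frequency, and no chain pays less.

Our results concern oracle complexity. We have not optimized constants or run experiments. The logarithm in Theorem 1 remains, as does the question of the optimal dependence on $\kappa$ and $d$ when $q$ is not small.

# Appendix

## A Proof of Results in Section 4

### A.1 Proof of Lemma 1

Let $W_i=(Z_i,Z_i^2/K)\in\mathbb R^2$. Then $|W_i|^2\le2Z_i^2\le2K^2$, and $\mathbf EW_i$ lies in the rectangle $\mathcal R=[\frac14,\frac34]\times[0,1]$. Fix two smooth functions on $\mathbb R^2$, independent of $K$:

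- $F$ takes values in $[\frac18,\frac78]$, equals the first coordinate within distance $\frac1{16}$ of $\mathcal R$, and equals $\frac12$ outside a compact set.
- $G$ takes values in $[0,1]$, has compact support, vanishes within distance $\frac1{32}$ of $\mathcal R$, and equals 1 within distance $\frac1{64}$ of the support of $\nabla^2F$.

Let $\bar W_j$ be the mean of $W_1,\dots,W_j$. For a function $\Psi$, let $\langle\Psi\rangle_j$ be its average over the $j$ leave-one-out means $\bar W_j-(W_i-\bar W_j)/(j-1)$. These points average to $\bar W_j$, and lie within $\frac1{64}$ of it once $j-1\ge192K$. Their mean squared distance from $\bar W_j$ is at most $2K(\bar W_j)_2/(j-1)^2$, where $(\bar W_j)_2$ is the second coordinate.

If $\nabla^2F$ or $\nabla^2G$ is nonzero somewhere within $\frac1{64}$ of $\bar W_j$, then $(\bar W_j)_2\le C$. In the case of $\nabla^2F$ we also have $G(\bar W_j)=1$. Taylor's theorem therefore gives a universal $b$ such that, for every sample,
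$$
|\langle F\rangle_j-F(\bar W_j)|\le\frac{bK\,G(\bar W_j)}{j(j-1)},\qquad|\langle G\rangle_j-G(\bar W_j)|\le\frac{bK}{j(j-1)}.
$$
Define $e_j=bKG/j+b^2K^2/j^2$. Then
$$
\langle e_{j-1}\rangle_j-e_j(\bar W_j)\ge\frac{bKG(\bar W_j)}{j(j-1)}-\frac{b^2K^2}{j(j-1)^2}+\frac{b^2K^2(2j-1)}{j^2(j-1)^2}\ge\frac{bKG(\bar W_j)}{j(j-1)}.
$$
So the functions $A^1_j=F-e_j$ and $A^0_j=1-F-e_j$ satisfy $A^s_j(\bar W_j)\ge\langle A^s_{j-1}\rangle_j$ for $s=0,1$. Their sum is less than 1. Both are nonnegative for $j\ge j_0=\lceil CK\rceil$, with $C\ge192$ large.

The procedure reads $j_0$ samples and outputs $s\in\{0,1\}$ with probability $A^s_{j_0}(\bar W_{j_0})$. While it has no output, it reads the next sample $Z_j$ and outputs $s$ with probability
$$
\frac{A^s_j(\bar W_j)-\langle A^s_{j-1}\rangle_j}{1-\langle A^0_{j-1}\rangle_j-\langle A^1_{j-1}\rangle_j}.
$$
These two numbers are nonnegative and sum to at most 1.

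We claim that, given the multiset $\{Z_1,\dots,Z_j\}$, the probability of having output $s$ by time $j$ is $A_j^s(\bar W_j)$. This holds at $j_0$. If it holds at $j-1$, then by exchangeability the probability of output $s$ before time $j$, given the multiset of $j$ samples, is $\langle A^s_{j-1}\rangle_j$. Step $j$ adds exactly the required difference.

By Chebyshev's inequality, $\mathbf EG(\bar W_j)\le CK/j$. The probability of no output by time $j$ is therefore $2\mathbf Ee_j(\bar W_j)\le CK^2/j^2$. Summing over $j\ge j_0$, the expected number of samples is $O(K)$. By the law of large numbers, the output has mean $\lim_j\mathbf EA_j^1(\bar W_j)=F(\mathbf EW_1)=\mathbf EZ_1$. ∎

### A.2 Proof of Theorem 2

Let $\phi(u)=\langle\nabla U(\theta+u(\theta^*-\theta)),\theta^*-\theta\rangle$, so that $\int_0^1\phi=U(\theta^*)-U(\theta)$. Smoothness gives $|\nabla U|^2\le2L(U-\min U)$, and hence $|\nabla U(0)|\le\sqrt{2Ld}$. It follows that $|\phi|\le H\le B/8$ on $[0,1]$. Also $\phi$ is Lipschitz with constant $LD^2\le H$.

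Let $X_j$ be the $j$th inner product in (2), before clipping. By (1),
$$
\operatorname{Var}(\operatorname{clip}X_j)\le\operatorname{Var}X_j\le V^2D^2/d+(H/B)^2\le v.
$$
Moreover,
$$
|X_j-\operatorname{clip}X_j|\le(|X_j-\phi(u_j)|-B/8)_+\le2(X_j-\phi(u_j))^2/B.
$$
So the error $\xi=\hat\Delta-\Delta$ satisfies $|\mathbf E\xi|\le2v/B$.

The variable $\xi-\mathbf E\xi$ is a sum of independent centered terms, each bounded by $\frac12$, with total variance at most $v/B\le1$. Since $e^x\le1+x+x^2$ for $|x|\le\frac32$,
$$
\mathbf E\cosh(3\xi)\le\cosh(6v/B)\,e^{9v/B}\le1+Cv/B.
$$
As $x^2e^{2|x|}\le C(\cosh3x-1)$, we obtain $\mathbf E[\xi^2e^{2|\xi|}]\le Cv/B$.

The function $\alpha$ satisfies $|\alpha'|,|\alpha''|\le\alpha$, and so $\alpha(\Delta+x)\le\alpha(\Delta)e^{|x|}$. Write $\alpha$ for $\alpha(\Delta)$. Taylor's theorem gives
$$
|\mathbf E\hat p-\alpha|\le\alpha\big(|\mathbf E\xi|+\mathbf E[\xi^2e^{|\xi|}]\big)\le C\alpha v/B,\qquad\mathbf E(\hat p-\alpha)^2\le\alpha^2\mathbf E[\xi^2e^{2|\xi|}]\le C\alpha^2v/B.
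$$
For $C_0$ large, these are at most $q\alpha/2$ and $q\alpha$ respectively. Now
$$
Z=\frac12+\frac{(1-q)(\alpha-\hat p)}{2q\alpha}.
$$
Thus $\mathbf EZ\in[\frac14,\frac34]$, $|Z|\le\frac12+\frac K2\le K$, and $\mathbf EZ^2\le\frac12+\frac K2\le K$. Lemma 1 applies, and the acceptance probability is
$$
(1-q)\mathbf E\hat p+2q\alpha\,\mathbf EZ=\alpha.
$$
The expected number of stochastic calls is at most $B+2q\alpha\cdot O(K)\cdot B=O(B)$. ∎

## B Proof of Theorem 3

In this and the remaining appendices we rescale $\theta$ by $\sqrt m$. Thus $m=1$ and $L=\kappa$, and $V^2\ge1$ stands for the original $V^2/m$.

### B.1 Reversibility and cost

Let $\omega$ consist of $\theta\sim\pi$ and the randomness of one move, with $k$ fixed in move (a). Each move has an involution $\omega\mapsto\omega^*$:

- (a) $(\theta,r_0,\zeta_0,\dots,\zeta_{k-1})\mapsto(\theta_k,-r_k,\zeta_{k-1},\dots,\zeta_0)$;
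- (b) $(\theta,z)\mapsto(\theta+hz,-z)$;
- (c) $(\theta,s)\mapsto(2^s\theta,-s)$.

For fixed seeds, a leapfrog step is a composition of shears and preserves Lebesgue measure. The dilation has Jacobian $2^{sd}$. In all three cases, a change of variables gives
$$
\Delta(\omega^*)=-\Delta(\omega),\qquad\mathbf E\big[\Psi(\omega^*)e^{-\Delta(\omega)}\big]=\mathbf E\Psi(\omega)\quad\text{for all }\Psi\ge0. \tag{3}
$$
The event that a move is discarded is invariant under the involution. Reversibility follows from (3), Theorem 2 and $\alpha(\Delta)=e^{-\Delta}\alpha(-\Delta)$.

Given $\theta$, the expectation of $D^2$ over tested moves is $O(d+|\theta|^2)$. Also $H\le C\kappa(d+|\theta|^2+D^2)$. Theorem 2 and $T=O(\kappa d+V^2)$ now give the stated cost.

### B.2 Consequences of a small Dirichlet form

Fix $f\in L^2(\pi)$ with mean zero and norm one. Let $\mathcal E_a,\mathcal E_b,\mathcal E_c$ be its Dirichlet forms for the three moves, so that $\mathcal E=\mathcal E(f)$ is their average.

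Let $\eta\in(0,1)$ be a universal constant, chosen at the end. Below, $C$ does not depend on $\eta$, while $C_\eta$ depends only on $\eta$. Put
$$
A=1+2\log(4/\eta),\qquad c_1=\eta/\sqrt A,\qquad C_2^2=384A/\eta,
$$
and take $C_1$ sufficiently large in terms of $\eta$. In particular $\kappa\epsilon^2\le1$. On the set $\mathcal G=\{U-\min U\le Ad\}$ we have $|\nabla U|^2\le2\kappa Ad$.

**Lemma 2.** $\mathbf E_\pi[f^21_{\mathcal G^c}]\le32\mathcal E_c+\eta$.

*Proof.* Let $\theta\notin\mathcal G$ and $s=-1$. By convexity,
$$
\Delta=U(\theta/2)-U(\theta)+d\log2\le-\tfrac12\big(U(\theta)-U(0)\big)+d\log2\le\log(\eta/2).
$$
So the halving move is accepted with probability at least $\frac14$, which gives $\int_{\mathcal G^c}(f(\theta)-f(\theta/2))^2d\pi\le16\mathcal E_c$. Since $\pi(\theta)=e^\Delta2^{-d}\pi(\theta/2)$, we also have $\int_{\mathcal G^c}f(\theta/2)^2d\pi\le\eta/2$. Combine the two using $(x+y)^2\le2x^2+2y^2$. ∎

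For moves (a) and (b), let $\ell=1$ if the move is discarded and $\ell=\min(1,|\Delta|)$ otherwise.

**Lemma 3.** *If $\theta\in\mathcal G$, then $\mathbf E[\ell\mid\theta]\le2\eta$ for move (b), and for move (a) with any $k\le T$.*

*Proof.* For move (b), $\mathbf E|\Delta|\le h\sqrt{2\kappa Ad}+\kappa h^2d/2\le2\eta$.

For move (a), put $H_j=U(\theta_j)+|r_j|^2/2$ and $E_0=Ad+|r_0|^2/2+1$. Note that $\mathbf EE_0\le3Ad$. Let $\tau$ be the minimum of $k$ and the first $j$ with $|H_j-H_0|>1$. For $j<\tau$ we have $|r_j|^2\le2E_0$ and $|\nabla U(\theta_j)|^2\le2\kappa E_0$, and hence $\epsilon|\nabla U(y_j)|\le3\sqrt{E_0}$.

Write $\xi_j=g(y_j,\zeta_j)-\nabla U(y_j)$. The kinetic energy changes by $-\langle g(y_j,\zeta_j),\theta_{j+1}-\theta_j\rangle$ in step $j$, so
$$
H_{j+1}-H_j=R_j-\epsilon\big\langle\xi_j,\,r_j-\tfrac\epsilon2\nabla U(y_j)\big\rangle+\tfrac{\epsilon^2}2|\xi_j|^2,
$$
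where $R_j=U(\theta_{j+1})-U(\theta_j)-\langle\nabla U(y_j),\theta_{j+1}-\theta_j\rangle$.

Smoothness gives $|R_j|\le\kappa\epsilon^2(|r_j|^2+|r_{j+1}|^2)/8$. On $\{j<\tau\}$, the conditional mean of $|r_{j+1}|^2$ is at most $CE_0+\epsilon^2V^2$. On the same event, the middle term is a martingale difference with conditional variance at most $C\epsilon^2E_0V^2/d$. Summing over $j<\tau$ and using $T\epsilon^2=64/T$,
$$
\mathbf E|H_\tau-H_0|\le C\left(\frac{A\kappa d+V^2}T+\sqrt{\frac{AV^2}T}\right)\le\eta.
$$
If $|H_\tau-H_0|\le1$, then $\tau=k$, $\Delta=H_\tau-H_0$, and $|\theta^*-\theta|\le8\sqrt{2E_0}$. Therefore
$$
\ell\le|H_\tau-H_0|+1\{128E_0>C_2^2d\}.
$$
The last event has probability at most $\eta$ by Markov's inequality. ∎

**Lemma 4.** *For move (b), and for move (a) with $k$ uniform,*
$$
\mathbf E\big(f(\theta^*)e^{-\Delta/2}-f(\theta)\big)^2\le C(\mathcal E+\eta).
$$

*Proof.* Call the integrand $\Psi$. It satisfies $\Psi(\omega^*)e^{-\Delta(\omega)}=\Psi(\omega)$. By (3), among moves that are not discarded, the events $\Delta>0$ and $\Delta<0$ contribute equally to $\mathbf E\Psi$. When $\Delta\ge0$,
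$$
\Psi\le2e^{-\Delta}(f(\theta^*)-f(\theta))^2+2f(\theta)^2(1-e^{-\Delta/2})^2\le8\alpha(\Delta)(f(\theta^*)-f(\theta))^2+2f(\theta)^2\ell.
$$
Again by (3), discarded moves contribute at most $4\mathbf E[f(\theta)^2;\text{discarded}]$. Hence
$$
\mathbf E\Psi\le32\max(\mathcal E_a,\mathcal E_b)+4\mathbf E[f(\theta)^2\ell].
$$
Bound the last term by Lemma 3 on $\mathcal G$ and by Lemma 2 on its complement. ∎

From now on, $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure and $\|\cdot\|_\pi$ is the $L^2(\pi)$ norm. Matrices and tensors carry the Frobenius norm.

**Lemma 5.** *There is a mean-zero $\tilde f$ with $\|\tilde f\|_\pi\le1$, $\|f-\tilde f\|_\pi^2\le C(\mathcal E+\eta)$ and $\|\nabla\tilde f\|_\pi\le C_\eta\sqrt{\kappa d}$.*

*Proof.* Let $\phi=f\sqrt\pi$ and $\tilde\phi(\theta)=\mathbf E_z(\phi1_{\mathcal G})(\theta+hz)$. Then $\|\tilde\phi\|\le1$, and
$$
\|\tilde\phi-\phi\|\le\|\phi1_{\mathcal G^c}\|+\big(\mathbf E_z\|\phi(\cdot+hz)-\phi\|^2\big)^{1/2}\le C\sqrt{\mathcal E+\eta}
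$$
by Lemma 2 and by Lemma 4 for move (b).

Plancherel's theorem gives $\|\nabla\tilde\phi\|\le1/h$. If $\theta+hz\in\mathcal G$, then $|\nabla U(\theta)|\le\sqrt{2\kappa Ad}+\kappa h|z|$. So $\|\tilde\phi\nabla U\|\le\sqrt{2\kappa Ad}+\kappa h\sqrt d$.

Let $\tilde f$ be $\tilde\phi/\sqrt\pi$ minus its mean. Centering increases neither the norm nor the distance to $f$, and $\sqrt\pi\,\nabla\tilde f=\nabla\tilde\phi+\frac12\tilde\phi\nabla U$. ∎

### B.3 The averaged leapfrog step

On $L^2(d\theta\,dr)$ define
$$
\mathsf D_tF(\theta,r)=F(\theta+tr,r),\qquad\mathsf KF(\theta,r)=\mathbf E_\zeta F(\theta,r-\epsilon g(\theta,\zeta)),\qquad\mathsf S=\mathsf D_{\epsilon/2}\mathsf K\mathsf D_{\epsilon/2}.
$$
The $\mathsf D_t$ form a unitary group with generator $\mathsf X=r\cdot\nabla_\theta$. The operator $\mathsf K$ is an average of unitaries, so $\mathsf S$ is a contraction. By construction, $\mathsf S^kF(\theta_0,r_0)=\mathbf EF(\theta_k,r_k)$.

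Put $\mathsf Y=-\nabla U\cdot\nabla_r$, $P=|\nabla U|^2/4$ and $\mathsf H=-\operatorname{Lap}+P$, where Lap is the Laplacian in $\theta$. Let $\chi(r)$ be the square root of the standard Gaussian density.

**Lemma 6.** *Let $W$ be a vector field with $W,\mathsf HW\in L^2$, where $\mathsf H$ acts coordinatewise in the sense of distributions. Then $G=\langle r,W(\theta)\rangle\chi(r)$ satisfies*
$$
\big\|(\mathsf S-I)\mathsf D_{-\epsilon/2}G-\epsilon(\mathsf X+\mathsf Y)G\big\|\le C\epsilon^2\big(\|\mathsf HW\|+(\kappa d+V^2)\|W\|\big).
$$

*Proof.* For nonnegative $P\in L^2_{\rm loc}$, the operator $-\operatorname{Lap}+P$ is essentially self-adjoint on $C_c^\infty$ (Kato, 1972). So $W$ is a limit of $C_c^\infty$ fields in the graph norm of $\mathsf H$. The expression inside the left-hand norm then converges as a distribution, and it suffices to treat $W\in C_c^\infty$.

That expression equals
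$$
\mathsf D_{\epsilon/2}(\mathsf KG-G-\epsilon\mathsf YG)+\epsilon(\mathsf D_{\epsilon/2}-I)\mathsf YG+(\mathsf D_{\epsilon/2}-\mathsf D_{-\epsilon/2}-\epsilon\mathsf X)G.
$$
We bound the three terms in turn.

*First term.* Fix $\theta$ and a vector $g$. Translations in $r$ are unitary, so Taylor's theorem in $L^2(dr)$ gives
$$
\|G(\theta,\cdot-\epsilon g)-G+\epsilon g\cdot\nabla_rG\|_{L^2(dr)}\le\tfrac{\epsilon^2}2\|(g\cdot\nabla_r)^2G\|_{L^2(dr)}\le C\epsilon^2|g|^2|W(\theta)|.
$$
The constant is dimension-free because only the two directions $g$ and $W(\theta)$ are involved. Now average, using $\mathbf Eg=\nabla U$ and $\mathbf E|g|^2\le4P+V^2$. The first term has norm at most $C\epsilon^2(\|PW\|+V^2\|W\|)$.

*Second term.* Its norm is at most $\epsilon^2\|\mathsf X\mathsf YG\|$. We have $\mathsf YG=(\frac12r^TMr-\operatorname{tr}M)\chi$, where $M=\nabla U\,W^T$. For standard Gaussian $r$, a vector $w$ and a complex matrix $M'$, the fourth-moment bound for Gaussian quadratic forms gives
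$$
\mathbf E_r\big[\langle r,w\rangle^2|\tfrac12r^TM'r-\operatorname{tr}M'|^2\big]\le C|w|^2\big(|M'|^2+|\operatorname{tr}M'|^2\big).
$$
By Plancherel's theorem in $\theta$ and the product rule,
$$
\|\mathsf X\mathsf YG\|\le C(\|\nabla M\|+\|\nabla\operatorname{tr}M\|)\le C\big(\kappa\sqrt d\,\|W\|+\|\sqrt P\,\nabla W\|\big).
$$

*Third term.* Its norm is at most $\epsilon^2\|\mathsf X^2G\|$. Since $\mathbf E_r[\langle r,w\rangle^4|\langle r,w'\rangle|^2]\le C|w|^4|w'|^2$, Plancherel's theorem gives $\|\mathsf X^2G\|\le C\|\operatorname{Lap}W\|$.

Finally, for each coordinate $\phi$ of $W$, integration by parts yields
$$
\|\mathsf H\phi\|^2=\|\operatorname{Lap}\phi\|^2+\|P\phi\|^2+2\|\sqrt P\,\nabla\phi\|^2+2\int\phi\,\nabla P\cdot\nabla\phi.
$$
Because $|\nabla P|\le\kappa\sqrt P$, it follows that
$$
\|\operatorname{Lap}W\|^2+\|PW\|^2+\|\sqrt P\,\nabla W\|^2\le\|\mathsf HW\|^2+\kappa^2\|W\|^2.
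$$
Together with the three bounds, this proves the lemma. ∎

### B.4 The spectral gap

Let $\mathcal L=\operatorname{Lap}-\nabla U\cdot\nabla$ be the self-adjoint Langevin generator on $L^2(\pi)$. By the Poincaré inequality, $\mathcal Lu=\tilde f$ has a solution with $\|\nabla u\|_\pi\le1$. Bochner's formula
$$
\|\mathcal Lw\|_\pi^2=\|\nabla^2w\|_\pi^2+\mathbf E_\pi\langle\nabla w,\nabla^2U\nabla w\rangle
$$
holds on the core $C_c^\infty$. Convexity therefore gives $\|\nabla^2u\|_\pi\le1$.

Since $\operatorname{Lap}u=\nabla U\cdot\nabla u+\tilde f\in H^1_{\rm loc}$, we have $u\in H^3_{\rm loc}$. For $W=\sqrt\pi\,\nabla u$, differentiation gives
$$
\mathsf HW=\sqrt\pi\,\big(-\nabla\tilde f-\nabla^2U\nabla u+\tfrac12(\operatorname{Lap}U)\nabla u\big).
$$
Thus $\|W\|\le1$, and $\|\mathsf HW\|\le C_\eta\kappa d$ by Lemma 5.

Let $\psi=\sqrt\pi\chi$, $F=f\psi$ and $G=\langle r,\nabla u\rangle\psi$. Since $(\mathsf X+\mathsf Y)\psi=0$,
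$$
J:=(\mathsf X+\mathsf Y)G=\big(\tilde f+r^T\nabla^2u\,r-\operatorname{tr}\nabla^2u\big)\psi.
$$
Integrating over $r$,
$$
\|J\|^2=\|\tilde f\|_\pi^2+2\|\nabla^2u\|_\pi^2\le3,\qquad\langle F,J\rangle=\mathbf E_\pi[f\tilde f]\ge1-C\sqrt{\mathcal E+\eta}. \tag{4}
$$

Next let $\bar F=\frac1T\sum_{k=1}^T(\mathsf S^*)^kF$. The adjoint $\mathsf S^*$ is $\mathsf S$ conjugated by the flip $r\mapsto-r$, and the flip fixes $F$. Hence $\|(\mathsf S^*)^kF-F\|=\|\mathsf S^kF-F\|$. Also $\mathsf S^kF=\psi\,\mathbf E[f(\theta_k)e^{-\Delta/2}\mid\theta_0,r_0]$. Jensen's inequality and Lemma 4 give
$$
\|\bar F-F\|\le C\sqrt{\mathcal E+\eta}. \tag{5}
$$

On the other hand, with $G'=\mathsf D_{-\epsilon/2}G$, the sum defining $\bar F$ telescopes:
$$
|\langle\bar F,(\mathsf S-I)G'\rangle|=\tfrac1T|\langle F,(\mathsf S^{T+1}-\mathsf S)G'\rangle|\le\tfrac2T.
$$
By Lemma 6 and $T\epsilon=8$, for $C_1$ large enough,
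$$
|\langle\bar F,J\rangle|\le\tfrac14+C_\eta\epsilon(\kappa d+V^2)\le\tfrac12. \tag{6}
$$

Combining (4), (5) and (6) gives $\frac12\le C_3\sqrt{\mathcal E+\eta}$, where $C_3\ge1$ does not depend on $\eta$. Choose $\eta=1/(8C_3^2)$. Then $\mathcal E\ge\eta$, so the theorem holds with $\gamma_0=\eta$. ∎

## C Proof of Theorem 4 and Corollary 1

Call $U_0=|\theta|^2/2$ with $g=\nabla U_0$ the *null instance*, and let $\pi_0=\mathcal N(0,I)$. Let $\mathsf P$ and $\gamma$ be the kernel and gap of the chain on this instance.

Replace the chain by one that runs a Poisson$(1/\gamma)$ number of its steps. The new chain is exact. On the null instance it makes $\bar N=N/\gamma$ stochastic calls and at most $q$ exact calls in expectation. Its kernel $e^{(\mathsf P-I)/\gamma}$ contracts mean-zero functions by $1/e$, so its gap is at least $\frac12$.

Let $(X,Y)$ be one stationary step of the new chain on the null instance. Let $\hat N$ be the number of stochastic calls in this step, and $I$ the indicator that it makes an exact call. Applying the gap to the coordinate functions gives
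$$
\mathbf E\langle Y,Y-X\rangle=\tfrac12\mathbf E|Y-X|^2\ge d/2. \tag{7}
$$
We also use $\mathbf E|Y-X|^2\le4d$ and $\mathbf E|X|^4=\mathbf E|Y|^4\le3d^2$.

**Lemma 7.** *Let $E\subseteq\mathbb R^d$ be Borel and let $\phi_y(\theta)$ be continuous on $E\times\mathbb R^d$. Suppose that $U_0+\phi_y\in\mathcal U$ and $|\nabla\phi_y|\le\lambda$ for every $y\in E$. Put $w=(1-I)(1+\lambda^2d/V^2)^{-\hat N}$. Then*
$$
\mathbf E\big[w\,e^{\phi_Y(Y)-\phi_Y(X)};\,Y\in E\big]\le1.
$$

*Proof.* Fix $y$, and define $p$ by $1-p=(1+\lambda^2d/V^2)^{-1}$. Consider the oracle that returns $\nabla U_0$ with probability $1-p$ and $\nabla U_0+\nabla\phi_y/p$ otherwise. It is unbiased for $U_0+\phi_y$. Its covariance is $\frac{1-p}p\nabla\phi_y\nabla\phi_y^T$, which satisfies (1).

From the same starting state and internal randomness, the run on this instance coincides with the null run whenever there is no exact call and all replies are of the first kind. Given the null run, this has probability $w$. Stationarity of the perturbed target therefore implies, for every Borel set $S$,
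$$
\int_Se^{-\phi_y}d\pi_0\ge\mathbf E\big[e^{-\phi_y(X)}w\,1_S(Y)\big].
$$
Fix a regular conditional law of $(X,w)$ given $Y$. Since $Y\sim\pi_0$, for almost every $z$ we have
$$
\mathbf E[we^{-\phi_y(X)}\mid Y=z]\le e^{-\phi_y(z)}.
$$
Outside a single null set of $z$, this holds for all $y$ in a countable dense subset of $E$. By continuity and Fatou's lemma, it then holds for all $y\in E$. Take $y=z$ and integrate. ∎

### C.1 The noise term

For $0<t\le1$, let $\lambda=t/\sqrt d$ and
$$
\phi_y(\theta)=\frac{\lambda\langle y,\theta\rangle}{\max(|y|,4\sqrt d)}.
$$
These satisfy the hypotheses of Lemma 7 with $E=\mathbb R^d$. Put $Z=\phi_Y(Y)-\phi_Y(X)$. Projecting $y$ onto the ball of radius $4\sqrt d$ moves it by at most $|y|^2/(16\sqrt d)$. So (7) and the Cauchy–Schwarz inequality give
$$
\mathbf EZ\ge\frac\lambda{4\sqrt d}\Big(\frac d2-\frac{\sqrt3\,d}8\Big)\ge\frac t{16},\qquad\mathbf EZ^2\le4t^2.
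$$
Let $\delta=\mathbf E(1-w)$. Lemma 7 gives $\mathbf E[w(1+Z)]\le1$, and hence
$$
\frac t{16}\le\mathbf EZ\le\delta+\mathbf E[(1-w)Z]\le\delta+2t\sqrt\delta.
$$
It follows that
$$
\delta\ge\min(t/32,\,2^{-12}). \tag{8}
$$
On the other hand, $\delta\le q+\bar Nt^2/V^2$. With $t=64q$, (8) reads $\delta\ge2q$. Therefore $\bar N\ge2^{-12}V^2/q$.

*Remark.* Suppose the class allowed all linear tilts of $U_0$. Letting $\lambda\to\infty$ in Lemma 7 would give $\mathbf P(I=0,Z>0)=0$. But $\mathbf P(Z>0)\ge(\mathbf EZ)^2/\mathbf EZ^2\ge2^{-10}$. So without some knowledge of the location of the target, exact calls cannot be made arbitrarily rare at any price.

### C.2 The curvature term

Let $a=\sqrt d/12$ and
$$
\mathcal A=\{|Y|\ge a,\ \langle Y/|Y|,Y-X\rangle\ge a\}.
$$
Off $\mathcal A$ we have $\langle Y,Y-X\rangle\le a(|Y|+|Y-X|)$, and the right side has mean at most $d/4$. Also $\mathbf E\langle Y,Y-X\rangle^2\le12d^2$. By (7) and the Cauchy–Schwarz inequality, $\mathbf P(\mathcal A)\ge1/192$.

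Let $\Phi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and have $\Phi''(x)=(1-|2x-1|)_+$. Then $0\le\Phi'\le\frac12$ and $\Phi(1)=\frac14$. For $|y|\ge a$ define
$$
\phi_y(\theta)=(\kappa-1)a^2\,\Phi\Big(1+\frac{\langle y/|y|,\theta\rangle-|y|}a\Big).
$$
The energy $U_0+\phi_y$ is 1-strongly convex, $\kappa$-smooth and minimized at 0, so it lies in $\mathcal U$. We may take $\lambda=\kappa a$, and then $\lambda^2d/V^2\le\kappa^2d^2$. On $\mathcal A$,
$$
\phi_Y(X)=0,\qquad\phi_Y(Y)=(\kappa-1)a^2/4\ge\kappa d/1152.
$$
By Markov's inequality, the event $\mathcal A\cap\{I=0,\ \hat N\le768\bar N\}$ has probability at least $1/384$. Lemma 7 gives
$$
768\,\bar N\log(1+\kappa^2d^2)\ge\frac{\kappa d}{1152}-\log384.
$$
This proves the second bound when $\kappa d$ exceeds a universal constant. For smaller $\kappa d$ it follows from Section C.1, which gives $\bar N\ge2$. The replies to exact calls on the perturbed instances were never used, so Theorem 4 is proved in full. ∎

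### C.3 Finite sums

The null instance has $U_i=U_0$ for all $i$. Poissonize as above, and let $\bar N$ now count data accesses. Take the tilts of Section C.1 with $t=\min(1,V/\sqrt n)$.

For each index $j$, consider the instance in which $U_j$ alone is replaced by $U_0+n\phi_y$. Its energy is $U_0+\phi_y$. Its gradient covariance is $(n-1)\nabla\phi_y\nabla\phi_y^T$, which satisfies (1). The run on this instance coincides with the null run unless index $j$ is accessed.

Averaging the proof of Lemma 7 over $j$ shows that its conclusion holds with $w$ equal to the fraction of indices that are not accessed. Now $\delta\le\bar N/n$, so (8) gives $\bar N\ge2^{-12}\min(n,V\sqrt n)$. ∎

## D Proof of Theorem 5

Here the null instance is $U_0=\frac34|\theta|^2$ with noiseless gradients, so $\pi_0=\mathcal N(0,\frac23I)$. All expectations refer to this instance. Let $N_{\rm tot}$ be the expected total number of stochastic calls, and put $b=\sqrt d/100$.

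**Each output needs nearby queries.** Fix a smooth radial function $\Phi:\mathbb R^d\to[0,1]$, with a profile independent of $d$, that equals 1 on the ball of radius $\frac14$ and is supported in the ball of radius $\frac12$. Let $\phi_z(\theta)=t\,\Phi((\theta-z)/b)$.

For $0<t\le c$, the Hessian of $U_0+\phi_z$ lies between $I$ and $2I$, and $U_0+\phi_z\in\mathcal U$. Also $|\nabla\phi_z|\le Ct/\sqrt d$. Use the two-valued oracle from the proof of Lemma 7, for which $p\le Ct^2/V^2$. Both oracles agree with the null oracles outside the ball $B(z,b/2)$.

Let $N_i$ and $I_i$ be the numbers of stochastic and exact calls, over the whole run, made within distance $b$ of $X_i$. We count $X_0$ as one additional exact call. Put $w_i=1\{I_i=0\}(1-p)^{N_i}$.

Let $S\subseteq B(z,b/4)$ be Borel. If $X_i\in S$, then $B(z,b/2)\subseteq B(X_i,b)$. If also $w_i>0$, then $\phi_z(X_0)=0$. Since $X_i$ has the correct law on the perturbed instance, the coupling in Lemma 7 gives
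$$
e^{-t}\pi_0(S)\ge\mathbf E[w_i1_S(X_i)].
$$
Sum this over a countable partition of $\mathbb R^d$ into such sets $S$, each with its own $z$. We obtain $\mathbf Ew_i\le e^{-t}$, and so
$$
t/2\le\mathbf E\min(1,\,I_i+pN_i). \tag{9}
$$

**Few outputs can share a query.** Let $\vartheta_{ij}$ be the angle between $X_i$ and $X_j$. Apply the covariance hypothesis to each coordinate of $(x/|x|)^{\otimes2k}$ and sum. For independent uniform directions, the $2k$th moment of the cosine is at most $(2k/d)^k$. Hence
$$
\mathbf E\cos^{2k}\vartheta_{ij}\le2^{-|i-j|}+(2k/d)^k.
$$
With $k=\min(|i-j|,\lfloor d/4\rfloor)$, Markov's inequality gives $\mathbf P(\cos^2\vartheta_{ij}\ge\frac34)\le2(2/3)^k$.

If $|X_i-X_j|\le2b$, then either $\cos^2\vartheta_{ij}\ge\frac34$ or $|X_i|<\sqrt d/2$. The latter event has probability exponentially small in $d$. So, for a universal $c'>0$,
$$
\mathbf P(|X_i-X_j|\le2b)\le2(2/3)^{|i-j|}+Ce^{-c'd}.
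$$
Let $l=\lceil C\log(1/q)\rceil$ with $C$ large. Call $i$ *crowded* if $|X_i-X_j|\le2b$ for some $j\in\{1,\dots,M\}$ with $|i-j|\ge l$. For $1/q\le M\le e^{c'd/3}$ and $q$ small, the probability that $i$ is crowded is at most
$$
12(2/3)^l+CM^{-2}\le q.
$$
Any point of $\mathbb R^d$ is within distance $b$ of at most $l$ uncrowded outputs, because their indices differ pairwise by less than $l$.

**Conclusion.** Sum (9) over $i$, bounding the terms of crowded indices by 1:
$$
\frac{Mt}2\le qM+l\,(qM+1+pN_{\rm tot})\le3lqM+lpN_{\rm tot}.
$$
Take $t=8lq$, which is admissible for $q$ small. Then
$$
N_{\rm tot}\ge\frac{qM}p\ge\frac{cMV^2}{q\,l^2},
$$
which is the stated bound. ∎
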